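\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\vec}[1]{\bm{#1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\norm}[1]{\|#1\|_\infty}
\newcommand{\CIA}{\textbf{CIA1}}

\title{A short proof of finite-step local convergence\\
for the anti-Cheeger cut iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The continuous iterative algorithm \CIA{} of Shao and Yang for the
anti-Cheeger cut arrives at a local optimum after finitely many steps. We give
a short, self-contained proof of this theorem. It does not use the closed-form
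solution of the inner subproblem, and it treats all normalizations
$1\le p\le\infty$ at once. The main observation is that a coordinate of the new
iterate takes its extreme value whenever the corresponding component of the
subgradient exceeds, in absolute value, the increase of the objective. The
proof also shows that the objective values become constant for every choice of
subgradients, and that all late iterates of \CIA{} maximize the objective over
their entire closed orthants.
\end{abstract}

\noindent\textbf{Keywords.} Anti-Cheeger cut; Dinkelbach iteration; Finite
convergence; Local optimum; Subgradient

\noindent\textbf{AMS subject classifications.} 90C27; 90C32; 05C85; 65K10

\section{Introduction}

Let $G=(V,E)$ be an undirected simple graph on $V=\{1,\dots,n\}$ with edge
weights $w_{ij}\ge0$, not all zero, and put $w_{ij}=0$ when $\{i,j\}\notin E$.
Write $d_i=\sum_j w_{ij}$, $\vol(S)=\sum_{i\in S}d_i$ and
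$\cut(S)=\sum_{i\in S,\,j\notin S}w_{ij}$. The anti-Cheeger cut problem
\begin{equation}
 h_{\mathrm{anti}}(G)=\max_{S\subset V}\frac{\cut(S)}{\max\{\vol(S),\vol(S^c)\}}
\end{equation}
asks for a cut that is both large and balanced. By \cite{CSZZ}, it is
equivalent to maximizing
\begin{equation}
 F(\vec x)=\frac{I(\vec x)}{2\vol(V)\norm{\vec x}-N(\vec x)}
\end{equation}
over $\mathbb R^n\setminus\{\vec 0\}$, where $I$ and $N$ are the seminorms
\begin{equation}
 I(\vec x)=\sum_{\{i,j\}\in E}w_{ij}|x_i-x_j|,\qquad
 N(\vec x)=\min_{c\in\mathbb R}\sum_{i=1}^n d_i|x_i-c|.
\end{equation}
Shao and Yang \cite{SY} attack this problem with \CIA{}, a linearized
Dinkelbach iteration \cite{D} on the unit sphere of the $p$-norm. Their main
theorem \cite[Theorem 3.2]{SY} says that, after finitely many steps, the value
of $F$ is constant and every iterate is locally optimal in two senses: it is
improved neither by changing the sign of one coordinate nor by moving within a
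neighborhood of radius $1/2$.

The model for this result is the theorem of Shao, Zhang and Zhang for the maxcut
\cite{SZZ}. They solve the inner subproblem in closed form, in three separate
scenarios, and then use that their subgradients range over a finite set. The
later analysis of balanced cuts in \cite{SY2} rests on the same closed form.
For the anti-Cheeger cut the subgradients depend on the current value of $F$,
so the counting argument of \cite{SZZ} no longer applies. The proof in
\cite{SY} imports the closed form, treats $p=1,\infty$ by counting, and treats
$1<p<\infty$ by nested subsequences along which a certain component of the
subgradient has to stay away from zero. Local optimality is then derived from a
comparison between the selected subgradient and all the others
\cite[Theorem 3.1]{SY}.

We show that none of these tools is needed. The closed form is replaced by one
application of the triangle inequality (Proposition~\ref{prop:key}). It forces
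some iterate, after rescaling, onto the face of the cube $[-1,1]^n$ exposed by a
limit point of the subgradients, and on that face $F$ is already at least its
limiting value. Components of the subgradient that tend to zero play no role.
After that, the selection rule matters only at vectors with entries $\pm1$,
where it simply sorts the vertices by the effect of flipping them
(Theorem~\ref{thm:flip}). Optimality in a neighborhood follows by averaging the
flips. We obtain the full theorem, with the neighborhood enlarged to a closed
orthant (Theorem~\ref{thm:main}).

Some of the ideas have earlier sources. That iterates enter the face exposed by
a limiting gradient is familiar from the identification of active constraints;
see Burke and Mor\'e \cite{BM}. Inspecting the first and last vertices of a
level set comes from \cite{SZZ,SY}. Identity \eqref{eq:id}, the changes of $I$
and $N$ under a flip, and linearity along a segment are also used in \cite{SY};
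the last is a basic property of Lov\'asz extensions \cite{L}. Everything we use
is proved below.

Section~\ref{sec:alg} describes the algorithm and proves the key estimate.
Section~\ref{sec:loc} proves the convergence theorem, and
Section~\ref{sec:con} closes with some comments.

\section{Iterative algorithms}\label{sec:alg}

For $r\ge0$ consider the seminorm
\begin{equation}
 Q_r(\vec x)=\frac{I(\vec x)+rN(\vec x)}{2\vol(V)}.
\end{equation}
Both $I(\vec x)$ and $N(\vec x)$ are at most $\vol(V)\norm{\vec x}$. Hence
$0\le F\le1$, and for $\norm{\vec y}=1$,
\begin{equation}\label{eq:id}
 Q_r(\vec y)-r=\theta(\vec y)\,\bigl(F(\vec y)-r\bigr),\qquad
 \theta(\vec y)=1-\frac{N(\vec y)}{2\vol(V)}\in\Bigl[\frac12,1\Bigr].
\end{equation}
Fix $p\in[1,\infty]$ and $\vec x^0\ne\vec 0$. The iteration of \cite{SY} is
\begin{equation}\label{eq:iter}
 r^k=F(\vec x^k),\qquad \vec s^k\in\partial Q_{r^k}(\vec x^k),\qquad
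 \vec x^{k+1}\in\argmin_{\|\vec x\|_p=1}
 \bigl\{r^k\norm{\vec x}-(\vec x,\vec s^k)\bigr\}.
\end{equation}
Since $F$ is scale invariant, we work with $\vec z^k=\vec x^k/\norm{\vec x^k}$.
The subgradient condition means
\begin{equation}\label{eq:sub}
 (\vec y,\vec s^k)\le Q_{r^k}(\vec y)\quad\text{for all }\vec y\in\mathbb R^n,
 \qquad (\vec z^k,\vec s^k)=Q_{r^k}(\vec z^k)=r^k.
\end{equation}
As $Q_{r^k}(\vec y)\le\norm{\vec y}$, it implies
\begin{equation}\label{eq:bound}
 r^k\le\|\vec s^k\|_1\le1.
\end{equation}

\begin{proposition}\label{prop:key}
Every run of \eqref{eq:iter} satisfies $r^k\le r^{k+1}$ and
\begin{equation}\label{eq:key}
 |s_i^k|>r^{k+1}-r^k\quad\Longrightarrow\quad z_i^{k+1}=\sign(s_i^k).
\end{equation}
\end{proposition}

\begin{proof}
Write $r=r^k$, $\vec s=\vec s^k$, $\vec z=\vec z^{k+1}$, and let $-\mu$ be the
minimum in \eqref{eq:iter}. The point $\vec x^k/\|\vec x^k\|_p$ gives the value
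$0$, so $\mu\ge0$. By homogeneity,
\begin{equation}\label{eq:min}
 (\vec y,\vec s)\le r\norm{\vec y}+\mu\|\vec y\|_p
 \quad\text{for all $\vec y$, with equality at $\vec y=\vec z$.}
\end{equation}
Together with \eqref{eq:sub} and \eqref{eq:id}, the equality gives
\[
 \mu\le\mu\|\vec z\|_p=(\vec z,\vec s)-r\le Q_r(\vec z)-r
 =\theta(\vec z)(r^{k+1}-r^k),
\]
so $0\le\mu\le r^{k+1}-r^k$. Now let $|s_i|>\mu$, and let $\vec y$ be $\vec z$
with its $i$th entry replaced by $\sign(s_i)$. Then $\norm{\vec y}=1$, and
\eqref{eq:min} and the triangle inequality yield
\[
 |s_i|\,|y_i-z_i|=(\vec y-\vec z,\vec s)
 \le\mu\bigl(\|\vec y\|_p-\|\vec z\|_p\bigr)\le\mu\,|y_i-z_i|.
\]
Therefore $z_i=y_i$.
\end{proof}

\CIA{} is the scheme \eqref{eq:iter} with rules for choosing the minimizer and
the subgradient. The rest of this section recalls these rules from \cite{SY}.

\paragraph{The minimizer.}
If $\|\vec s^k\|_1=r^k$, H\"older's inequality shows that the minimum in
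\eqref{eq:iter} is $0$, and that minimality requires only
$z_i^{k+1}=\sign(s_i^k)$ wherever $s_i^k\ne0$. The other coordinates are free in
$[-1,1]$, and \CIA{} puts each at an endpoint. This is the boundary selection
$\vec x^{k+1}\in\partial X_p^{k+1}$ as it is used in \cite[Section~3]{SY}; see
also Remark~\ref{rem}. Thus
\begin{equation}\label{eq:vertex}
 \|\vec s^k\|_1=r^k\quad\Longrightarrow\quad\vec z^{k+1}\in\{-1,1\}^n.
\end{equation}
At all other steps we allow any minimizer.

\paragraph{The subgradient.}
Let $\vec z$ be the current rescaled iterate and $r=F(\vec z)$. Take a median
$\alpha\in[-1,1]$ of $\vec z$, that is, a minimizer of
$c\mapsto\sum_i d_i|z_i-c|$, and put
\[
 S^\alpha=\{i:z_i=\alpha\},\qquad
 A=\sum_{z_i<\alpha}d_i-\sum_{z_i>\alpha}d_i,\qquad B=\vol(S^\alpha).
\]
The one-sided slopes at $\alpha$ are $A\pm B$. So being a median means
$|A|\le B$, or equivalently that $\{i:z_i<\alpha\}$ and $\{i:z_i>\alpha\}$ both
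have volume at most $\vol(V)/2$. For $i\in S^\alpha$ let
\[
 a_i^L=\max\{A-B+d_i,-d_i\},\qquad a_i^R=\min\{A+B-d_i,d_i\}
\]
be the endpoints of the nonempty interval
$\{t:|t|\le d_i,\ |A-t|\le B-d_i\}$.

\CIA{} chooses a total order $\prec$ on $V$ along which $\vec z$ is
nondecreasing. If $S^\alpha\neq\varnothing$, it also chooses a vertex
$\ell\in S^\alpha$ and a value $v_\ell\in\{a_\ell^L,a_\ell^R\}$. It then takes
$\vec s=(\vec u+r\vec v)/(2\vol(V))$, where, reading $0/0$ as $0$,
\begin{equation}\label{eq:uv}
 u_i=\sum_{j\prec i}w_{ij}-\sum_{j\succ i}w_{ij},\qquad
 v_i=\begin{cases}
 d_i\sign(z_i-\alpha),& i\notin S^\alpha,\\[2pt]
 d_i(A-v_\ell)/(B-d_\ell),& i\in S^\alpha\setminus\{\ell\}.
 \end{cases}
\end{equation}
Every such choice gives a subgradient. Indeed,
$(\vec y,\vec u)=\sum_{j\prec i}w_{ij}(y_i-y_j)\le I(\vec y)$, and
$(\vec y,\vec v)\le N(\vec y)$ because $|v_i|\le d_i$ and $\sum_i v_i=0$; both
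are equalities at $\vec y=\vec z$.

We need the actual choices only when $\vec z\in\{-1,1\}^n$, and allow any
choices elsewhere. For such $\vec z$, let $S^\pm=\{i:z_i=\pm1\}$ be its two
sides, and set
\begin{equation}\label{eq:ab}
 a_i=\begin{cases}
 d_iz_i,& z_i\ne\alpha,\\
 a_i^L,& z_i=\alpha=1,\\
 a_i^R,& z_i=\alpha=-1,
 \end{cases}
 \qquad\qquad b_i=-\sum_j w_{ij}z_j+ra_i.
\end{equation}
The order $\prec$ lists $S^-$ and then $S^+$, each by nondecreasing $b_i$, with
ties broken arbitrarily. Call the last vertex of $S^-$ and the first vertex of
$S^+$ the \emph{leaders} of their sides; an empty side has none. If
$S^\alpha\ne\varnothing$, then $S^\alpha$ is a side, $\ell$ is its leader, and
$v_\ell=a_\ell$. (In \cite{SY} the first term of $b_i$ is written
$p_i\mp q_i$, and the case $|S^\alpha|\le1$ is listed separately. It is included
here, since $a_\ell^L=a_\ell^R=A$ when $S^\alpha=\{\ell\}$.)

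\section{Local convergence}\label{sec:loc}

Let $R_i\vec x$ be $\vec x$ with the sign of its $i$th entry reversed. The two
notions of local optimality in \cite{SY} refer to the sets
\begin{align*}
 C&=\{\vec x\ne\vec 0: F(R_i\vec x)\le F(\vec x)\text{ for all }i\in V\},\\
 U(\vec x)&=\Bigl\{\vec y\ne\vec 0:\Bigl\|\frac{\vec y}{\norm{\vec y}}
 -\frac{\vec x}{\norm{\vec x}}\Bigr\|_\infty<\frac12\Bigr\}.
\end{align*}
The first theorem below says that the selected subgradient detects an improving
flip whenever there is one. The second is the convergence theorem.

\begin{theorem}\label{thm:flip}
Let $\vec z\in\{-1,1\}^n$, $r=F(\vec z)$, and let $\vec s$ be a subgradient
selected by \CIA{} at $\vec z$. If $\|\vec s\|_1=r$, then $\vec z\in C$.
\end{theorem}

\begin{proof}
Fix $i\in V$ and let $S$ be its side. We claim that
\begin{equation}\label{eq:flip}
 Q_r(\vec z)-Q_r(R_i\vec z)=z_ib_i/\vol(V).
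\end{equation}
Since $|z_i-z_j|=1-z_iz_j$, we have
$I(\vec z)-I(R_i\vec z)=-2z_i\sum_j w_{ij}z_j$. On $\{-1,1\}^n$ the function $N$
is twice the smaller of the volumes of the two sides, so
\[
 \tfrac12\bigl(N(\vec z)-N(R_i\vec z)\bigr)
 =\min\{\vol(S),\vol(S^c)\}-\min\{\vol(S)-d_i,\vol(S^c)+d_i\}.
\]
If $z_i\ne\alpha$, then $\vol(S)\le\vol(S^c)$ and this equals $d_i$. If
$z_i=\alpha$, then $\vol(S^c)=z_iA\le B=\vol(S)$ and it equals
$\max\{z_iA-B+d_i,-d_i\}$. In both cases it is $z_ia_i$, which proves
\eqref{eq:flip}.

Let $j$ be the leader of $S$. The vertices before $j$ are those of
$S^-\setminus\{j\}$, and the vertices after it are those of $S^+\setminus\{j\}$.
So $u_j=-\sum_t w_{jt}z_t$. Also $v_j=a_j$, and hence $b_j=2\vol(V)s_j$. Now
$(\vec z,\vec s)=r=\|\vec s\|_1$ forces $z_js_j\ge0$, and the definition of the
order gives $z_ib_i\ge z_jb_j\ge0$. By \eqref{eq:flip}, $Q_r(R_i\vec z)\le r$,
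and by \eqref{eq:id}, $F(R_i\vec z)\le r$.
\end{proof}

\begin{theorem}[finite-step local convergence]\label{thm:main}
For every $p\in[1,\infty]$ and every run of \CIA{} from any
$\vec x^0\ne\vec 0$, there are $K\in\mathbb Z^+$ and $r^*\in\mathbb R$ such that,
for all $k\ge K$,
\begin{enumerate}
\item[\rm(i)] $r^k=r^*$;
\item[\rm(ii)] $\vec z^{k+1}\in\{-1,1\}^n$ and $\vec x^{k+1}\in C$;
\item[\rm(iii)] $\vec x^{k+1}$ maximizes $F$ over
$\{\vec y\ne\vec 0:y_ix_i^{k+1}\ge0\text{ for all }i\}$, and in particular over
$U(\vec x^{k+1})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The sequence $r^k\le1$ is nondecreasing; let $r^*$ be its limit. By
\eqref{eq:bound}, a subsequence of $\vec s^k$ converges to some $\vec s^*$.
Passing to the limit in \eqref{eq:sub} and \eqref{eq:bound} gives
$(\vec y,\vec s^*)\le Q_{r^*}(\vec y)$ for all $\vec y$, and
$\|\vec s^*\|_1\ge r^*$. Since $r^{k+1}-r^k\to0$, \eqref{eq:key} shows that, for
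a large enough $k$ in the subsequence, $z_i^{k+1}=\sign(s_i^*)$ whenever
$s_i^*\ne0$. For this $k$,
\[
 Q_{r^*}(\vec z^{k+1})\ge(\vec z^{k+1},\vec s^*)=\|\vec s^*\|_1\ge r^*.
\]
By \eqref{eq:id}, $r^{k+1}\ge r^*$. So (i) holds with $K=k+1$.

(ii) For every $k\ge K$ we have $r^{k+1}-r^k=0$, so \eqref{eq:bound},
\eqref{eq:key} and \eqref{eq:sub} give
\[
 r^*\le\|\vec s^k\|_1=(\vec z^{k+1},\vec s^k)\le Q_{r^*}(\vec z^{k+1})=r^*.
\]
Thus $\|\vec s^k\|_1=r^k$, and $\vec z^{k+1}\in\{-1,1\}^n$ by \eqref{eq:vertex}.
Likewise $\|\vec s^{k+1}\|_1=r^{k+1}$, so Theorem~\ref{thm:flip} applies to
$\vec z^{k+1}$.

(iii) Write $\vec z=\vec z^{k+1}$ and $Q=Q_{r^*}$. Let $\norm{\vec y}=1$ and
$y_iz_i\ge0$ for all $i$. List $S^-$ and then $S^+$, each by nondecreasing
$y_i$. Both $\vec y$ and $\vec z$ lie in the convex cone of vectors $\vec x$ that
are nondecreasing along this list. On this cone each $|x_i-x_j|$ is linear, and
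$x_m$ is a median of $\vec x$, where $m$ is the first vertex at which the
running sum of degrees reaches $\vol(V)/2$. Hence $Q$ is linear on the cone.

Let $\vec y^{(i)}$ be $\vec z$ with its $i$th entry replaced by $y_i$. It lies
on the segment from $\vec z$ to $R_i\vec z$, so $Q(\vec y^{(i)})\le r^*$ by (ii),
\eqref{eq:id} and convexity. Since
$\sum_i\vec y^{(i)}=(n-1)\vec z+\vec y$, we get
\[
 (n-1)r^*+Q(\vec y)=Q\bigl((n-1)\vec z+\vec y\bigr)
 \le\sum_{i=1}^n Q(\vec y^{(i)})\le nr^*.
\]
So $Q(\vec y)\le r^*$, and $F(\vec y)\le r^*$ by \eqref{eq:id}. Finally, every
vector in $U(\vec x^{k+1})$ has the same signs as $\vec z$, because
$\vec z\in\{-1,1\}^n$.
\end{proof}

\begin{remark}\label{rem}
The boundary selection has to be understood coordinatewise, as in
\eqref{eq:vertex} and in the proof in \cite{SY}. Membership in the relative
boundary of the solution set would not suffice. Take the cycle $1,2,3,4,5$ with
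unit weights, an isolated vertex $6$, and $\vec z=(1,1,0,-1,-1,1)$. Then
$F(\vec z)=1/3$. The order $5,4,3,6,2,1$, which the rule of \cite{SY} admits,
gives $\vec s=(4,1,0,-1,-4,0)/30$, so $\|\vec s\|_1=1/3$. The rescaled minimizers
form the square $\{(1,1,t,-1,-1,t'):|t|,|t'|\le1\}$, and $\vec z$ lies on one of
its edges. Under the weaker rule the iteration could therefore stay at $\vec z$
forever, although $F(R_2\vec z)=3/7>1/3$.
\end{remark}

\section{Conclusion and outlook}\label{sec:con}

The proof separates the roles of the ingredients of \CIA{}. Part (i) of
Theorem~\ref{thm:main} uses no selection rule, so it holds for every run of
\eqref{eq:iter}, including the variant \textbf{CIA0} of \cite{SY}. The selection
rules enter only in part (ii), while part (iii) is a property of every point of
$C\cap\{-1,1\}^n$. Moreover, the proofs of (ii) and (iii) need only
$r^k=r^{k+1}=r^{k+2}$, so two consecutive steps without an increase already
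certify the local optimality of $\vec x^{k+1}$. Like the original theorem,
Theorem~\ref{thm:main} gives no bound on $K$. It would be interesting to see
whether \eqref{eq:key} yields a useful one for integer weights.

\end{document}
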